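# Sharp Sparsity Thresholds for Second-Order Online Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wu, Zhao and Hoi proved a logarithmic hinge-loss regret bound for second-order sparse online learning. It holds for instances with $\|x_t\|_1\le X$ and comparators in the data-dependent ellipsoid $\|w\|_2^2+\frac1r\sum_t(w^\top x_t)^2\le D^2$, and it does not limit the number of nonzero weights. In this paper, we determine how many of the $d$ features such a guarantee requires. We allow at most $k$ features in every prediction, and study the expected regret as $T\to\infty$ with the other parameters fixed. For $d\ge2$ and $k>DX\sqrt d$, randomized $k$-sparse classifiers attain $(1+o(1))D\sqrt{r(d-1)\ln T}$, which is optimal even without a budget. When $k/d\to0$, this threshold is sharp, even for nonlinear rules that choose features adaptively. Below it, the minimax regret $V_T$ approaches the curve

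$$\Big(\frac{V_T}{D\sqrt{rT}}\Big)^{2/3}+\Big(\frac{k}{DX\sqrt d}\Big)^{2/3}=1 .$$

Deterministic learners need all $d$ features. If only $\|x_t\|_2\le X$ is assumed, the threshold for sparse linear classifiers is $dD^2X^2/(1+D^2X^2)$, while nonlinear rules still need only $\Theta(DX\sqrt d)$ features when $1\ll DX\sqrt d\ll d$.

## 1 Introduction

Sparse online learning seeks classifiers for high-dimensional data streams that meet two requirements:

- **low regret**: the cumulative loss is close to that of the best linear classifier in hindsight;
- **high sparsity**: each prediction uses only a few of the $d$ features.

Wang et al. [1] address both by soft-thresholding the iterates of a second-order method. Let $A_T=I+\frac1r\sum_{t\le T}x_tx_t^\top$. For $\|x_t\|_1\le X$, learning rate $\eta$ and thresholds $\lambda/t$, they prove [1, Theorem 3] that the hinge-loss regret against every $w$ with $w^\top A_Tw\le D^2$ is at most

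$$\frac{D^2}{2\eta}+\frac{\eta}{2}\,rd\ln\Big(1+\frac{X^2T}{r}\Big)+\lambda X(\ln T+1).\tag{1}$$

With $\eta$ tuned and $\lambda=0$, this is about $D\sqrt{rd\ln T}$. For comparison, always predicting zero guarantees $D\sqrt{rT}$.

However, (1) concerns only the first requirement. The thresholds tend to zero, so the weights may all be nonzero. The weights of round $t$ are also computed from the whole of $x_t$. It is thus unclear whether any algorithm can keep a logarithmic bound while predicting from few features.

In this paper, we answer this question with a framework that turns one-round statements into matching regret bounds. Our main lower bound comes from a linearly separable distribution whose label is hidden behind a chain of cancelling noise terms. It holds even when the learner knows the distribution. Section 2 discusses earlier work, Section 3 sets up the framework, and Section 4 derives the bounds. Section 5 compares the thresholds, and Section 6 concludes.

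Our contributions, for expected regret against the ellipsoid of (1) as $T\to\infty$, are as follows:

- For $\ell_1$-bounded instances, any budget above $DX\sqrt d$ gives the optimal regret, including its leading constant. For $k/d\to0$, we show that this threshold is sharp and find the exact trade-off below it.
- We show that a deterministic learner with any budget $k<d$ is asymptotically no better than predicting zero.
- For $\ell_2$-bounded instances, we find the exact trade-off of sparse linear classifiers for every $k<d$. For fixed $DX$ and large $d$, we show that nonlinear rules need quadratically fewer features.

## 2 Related Work

Three lines of research bear on our results.

### 2.1 Sparse Online Learning

Truncated gradient [2], forward-backward splitting [3] and regularized dual averaging [4] encourage sparsity through an $\ell_1$ penalty. Their guarantees concern a penalized regret and impose no hard budget. In the batch setting, Shalev-Shwartz et al. [5] give upper and lower bounds on the sparsity needed for a given accuracy. Applying their upper bound in each round would require a budget that grows with $T$, whereas our budgets are independent of $T$.

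Unbiased sparsification with probabilities proportional to magnitude is studied in [6], [7]. We use this known device, and enforce the budget by Madow's systematic sampling [8].

### 2.2 Second-order Online Learning

Log-determinant bounds such as (1) go back to online ridge regression [9], [10] and the second-order Perceptron [11]. Our base learner is recursive least squares with the projection of the Online Newton Step [12].

Without a budget, the problem is closely tied to self-normalized martingales. Lattimore [13] and Chen et al. [14] show that adaptive covariates can make these large. Janz [15] obtains a bound with $d-1$ in place of $d$ by regularizing at the scale of the smallest eigenvalue. We adapt these ideas to get the constant in Theorem 1, which serves as our baseline. None of these works restricts the features.

### 2.3 Learning with Limited Attributes

Greiner et al. [16] study classifiers that read attributes adaptively at prediction time. The closest lower bound we know is due to Cesa-Bianchi et al. [17], who show that constant error can be unavoidable with two attributes at test time. We obtain matching bounds as a function of the budget, the norms and the dimension.

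Bullins et al. [18] limit the attributes seen during training. Online sparse linear regression [19] has limited feedback and a sparse comparator, and the recent $\Omega(\sqrt T)$ bound of Cao et al. [20] comes from the cost of finding the useful features. In our setting, every example is revealed in full after the prediction, and the comparator may be dense.

## 3 Online Classification with a Feature Budget

In this section, we define the problem and give a general algorithm. We then reduce both upper and lower regret bounds to statements about a single round.

### 3.1 General Budgeted Online Learning

Fix $d\ge2$, $1\le k\le d$, $D,X,r>0$ and $q\in\{1,2\}$. Examples satisfy $\|x_t\|_q\le X$ and $y_t\in\{-1,+1\}$. The setting of [1] is $q=1$. We consider two families of randomized prediction rules:

- A **$k$-sparse rule** draws a vector $v$ with at most $k$ nonzero entries, without seeing $x$, and outputs the score $v^\top x$.
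- A **$k$-probe rule** reads at most $k$ coordinates of $x$, possibly adaptively, and outputs any real score based on them.

At round $t$, the learner selects a rule based on the past and obtains a score $p_t$. It then sees $(x_t,y_t)$ in full. Its regret is

$$R_T=\sum_{t=1}^T[1-y_tp_t]_+-\min_{w^\top A_Tw\le D^2}\ \sum_{t=1}^T[1-y_tw^\top x_t]_+ .$$

The rule must be selected before $x_t$ is seen. Otherwise, a single nonzero weight could reproduce any linear score.

Let $V_T^{\rm sp}(k)$ and $V_T^{\rm pr}(k)$ be the minimax values of $\mathbb E R_T$ for the two families, over sequences fixed in advance and with $T$ known. We write $V_T$ when a statement applies to either. Then

$$0\le V_T^{\rm pr}(k)\le V_T^{\rm sp}(k)\le D\sqrt{rT}.$$

The first inequality follows from random labels and $w=0$. The last follows from predicting zero and the Cauchy–Schwarz inequality.

Asymptotic notation refers to $T\to\infty$ with everything else fixed, unless stated otherwise. We write

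$$F_T=D\sqrt{r(d-1)\ln T},\qquad \Psi(\kappa)=[1-\kappa^{2/3}]_+^{3/2}.$$

Differentiation shows that, for $\kappa>0$,

$$\max_{0\le\phi<\pi/2}(\sin\phi-\kappa\tan\phi)=\Psi(\kappa),\tag{2}$$

and that for $\kappa<1$ the maximum is at $\cos^3\phi=\kappa$.

We say that a family **emulates radius $G$ with constant $C>0$** if, for every $u$ with $\|u\|_2\le G$, it contains a rule whose score $p$ satisfies

$$\mathbb E[1-yp]_+\le h(yu^\top x),\qquad h(m)=1-m+Cm^2,\tag{3}$$

for all $\|x\|_q\le X$ and $y=\pm1$. Algorithm 1 learns a dense vector and predicts with the rule that emulates it.

> **Algorithm 1: General Budgeted Online Learning**
>
> **INPUT:** $G,\rho,\sigma$.
> **INITIALIZATION:** $u_1=0$, $H_0=\rho I$.
>
> For $t=1,\dots,T$:
> 1. predict with the rule that emulates $u_t$;
> 2. receive $(x_t,y_t)$, and set $z_t=y_tx_t$ and $m_t=u_t^\top z_t$;
> 3. set $H_t=H_{t-1}+z_tz_t^\top$;
> 4. obtain $u_{t+1}$ by projecting $u_t+(\sigma-m_t)H_t^{-1}z_t$ onto $\{\|u\|_2\le G\}$ in the norm $\|u\|_{H_t}=\sqrt{u^\top H_tu}$.

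### 3.2 Theoretical Bound Analysis

We first show that Algorithm 1 absorbs the quadratic term of $h$. Define

$$\nu=\frac{r}{r+X^2},\qquad L_0=\frac{2dX^2}{r\nu},\qquad L_T=d\ln\Big(1+\frac{TX^2}{r}\Big)+L_0 .$$

**Lemma 1.** *Let $\rho\ge r$ and $0<\sigma\le\nu/(4C)$. For every $w$ with $\|w\|_2\le G$,*

$$\sum_{t=1}^Th(m_t)\le\sum_{t=1}^T(1-w^\top z_t)+\frac{w^\top H_Tw}{2\sigma}+\frac\sigma2\Big(\ln\det\frac{H_T}{\rho}+L_0\Big).$$

*Proof.* Let $g_t=z_t^\top H_t^{-1}z_t$. Since $H_t\succeq rI+z_tz_t^\top$, we have $g_t\le1-\nu$. The projection does not increase the $H_t$-distance to $w$, so expanding the square gives

$$\|u_{t+1}-w\|_{H_t}^2\le\|u_t-w\|_{H_{t-1}}^2+(\sigma-w^\top z_t)^2-(1-g_t)(\sigma-m_t)^2 .$$

Summing over $t$, we get

$$\sum_t(1-g_t)(\sigma-m_t)^2\le w^\top H_Tw+\sum_t(\sigma^2-2\sigma w^\top z_t).\tag{4}$$

Since $1-g_t-2\sigma C\ge\nu/2$, we also have

$$\begin{aligned}&(1-g_t)(\sigma-m_t)^2-\big(\sigma^2-2\sigma m_t+2\sigma Cm_t^2\big)\\&\qquad\ge\tfrac\nu2m_t^2+2g_t\sigma m_t-g_t\sigma^2\ \ge\ -\sigma^2\big(g_t+2g_t^2/\nu\big).\end{aligned}\tag{5}$$

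The identity $g_t=1-\det H_{t-1}/\det H_t$ gives $\sum_tg_t\le\ln\det(H_T/\rho)$. By the Sherman–Morrison formula, $H_{t-1}^{-1}-H_t^{-1}=H_t^{-1}z_tz_t^\top H_t^{-1}/(1-g_t)$. Hence

$$g_t^2\le X^2\|H_t^{-1}z_t\|_2^2\le X^2\operatorname{tr}(H_{t-1}^{-1}-H_t^{-1}),$$

and $\sum_tg_t^2\le dX^2/r$. Substituting (5) and these two sums into (4), and dividing by $2\sigma$, proves the lemma. ∎

This yields a regret bound for any family that satisfies (3).

**Corollary 1.** *Suppose a family emulates radius $G$ with constant $C$. Then, for every $T$,*

$$V_T\le D\sqrt{rT}\,\Psi(G/D)+D\sqrt{rL_T}+2C(r+X^2)D^2.$$

*If $G\ge D$, then also $V_T\le F_T+O(\ln\ln T)$.*

*Proof.* Take $\rho=r$, so that $H_T=rA_T$, and take $\sigma=\min\{D\sqrt{r/L_T},\,\nu/(4C)\}$. Let $w^\top A_Tw\le D^2$, and let $w'$ be the Euclidean projection of $w$ onto the ball of radius $G$. For $w'$, the last two terms in Lemma 1 total at most $D\sqrt{rL_T}+2C(r+X^2)D^2$.

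If $w'\ne w$, write $\|w\|_2=D\cos\phi$. Then $\sum_t(w^\top z_t)^2\le rD^2\sin^2\phi$. By Cauchy–Schwarz and (2),

$$\sum_t(w-w')^\top z_t\le\Big(1-\frac{G}{D\cos\phi}\Big)D\sqrt{rT}\sin\phi\le D\sqrt{rT}\,\Psi(G/D).$$

The first claim now follows from (3) and $1-w^\top z_t\le[1-w^\top z_t]_+$.

For the second claim, take $\sigma=D\sqrt{r/((d-1)\ln T)}$, which is at most $\nu/(4C)$ for large $T$. Run $N=O(\ln T)$ copies of the update, one for each $\rho=2^jr\le r+TX^2$ with $j\ge0$.

The function $e^{-\alpha h}$ is concave on $[-GX,GX]$ for $\alpha=2C/(1+2CGX)^2$. Following [21], we average the iterates, weighting copy $j$ in proportion to $\exp(-\alpha\sum_{s<t}h(m_s^{(j)}))$, and emulate the average. By Jensen's inequality and telescoping of the total weight, its cumulative $h$-loss exceeds that of any copy by at most $\alpha^{-1}\ln N=O(\ln\ln T)$.

Let $\mu$ be the smallest eigenvalue of $\sum_tx_tx_t^\top$, and consider the copy with the largest $\rho\le r+\mu/\ln T$. For this copy, $w^\top H_Tw\le(1+1/\ln T)rD^2$ and $\mu/\rho\le2\ln T$. Therefore

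$$\ln\det(H_T/\rho)\le(d-1)\ln(1+TX^2/r)+\ln(1+2\ln T).$$

The last two terms in Lemma 1 then total at most $F_T+o(1)$. ∎

The next lemma is the converse tool. Its bound has the same shape $\Psi$.

**Lemma 2.** *Let $a$ be a unit vector and $G,\gamma_0>0$. Suppose that, for each $\gamma\in(0,\gamma_0]$, there is a distribution of examples with $ya^\top x=\gamma$ almost surely, under which every rule of the family has expected loss at least $1-G\gamma$. Then*

$$V_T\ge D\sqrt{rT}\,\Psi(G/D)\qquad\text{for all }T\ge r\max\{D^2,\ \gamma_0^{-2}(D/G)^{2/3}\}.$$

*Proof.* We may assume $G<D$. Let $\cos^3\phi=G/D$, $\gamma=\sqrt{r/T}\tan\phi$ and $w=(D\cos\phi)\,a$. The condition on $T$ gives $\gamma\le\gamma_0$. Draw the examples independently from the distribution for $\gamma$.

Almost surely, $w^\top A_Tw=D^2\cos^2\phi\,(1+\tan^2\phi)=D^2$, and each margin of $w$ equals $\gamma D\cos\phi=D\sqrt{r/T}\sin\phi\le1$. The rule of round $t$ is independent of the example of round $t$. The expected regret is therefore at least $T\gamma(D\cos\phi-G)$, which equals $D\sqrt{rT}\,\Psi(G/D)$ by (2). ∎

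Finally, unbiased scores with bounded error satisfy (3).

**Lemma 3.** *Let $0<\varepsilon\le1$. If $\mathbb Ep=u^\top x$ and $|p-u^\top x|\le1-\varepsilon$ almost surely, then (3) holds with $C=1/(4\varepsilon)$.*

*Proof.* Let $m=yu^\top x$. We have $[1-yp]_+=1-yp+[yp-1]_+$ and $[yp-1]_+\le[m-\varepsilon]_+\le m^2/(4\varepsilon)$. Take expectations. ∎

## 4 Derived Bounds

We begin with two extreme cases: learners without a budget, and deterministic learners. We then prove the main trade-off, and finally turn to Euclidean instances.

### 4.1 Learners without a Budget

**Theorem 1.** *For $q\in\{1,2\}$,*

$$F_T-o(1)\le V_T^{\rm pr}(d)\le V_T^{\rm sp}(d)\le F_T+O(\ln\ln T).$$

*Proof.* The upper bound follows from Corollary 1 and Lemma 3 with $p=u^\top x$.

For the lower bound, draw each label uniformly at random, so that any learner has expected total loss at least $T$. Define

$$H_t=rA_t,\qquad s_t=\sum_{i\le t}y_ix_i,\qquad Q_t=s_t^\top H_t^{-1}s_t,\qquad\delta=(\ln T)^2/T.$$

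Call round $t$ *active* if the second smallest eigenvalue of $H_{t-1}$ is at most $X^2/(d\delta)$. In an active round, choose $x_t$ in the span of the two lowest eigenvectors so that

$$x_t^\top H_{t-1}^{-1}s_{t-1}=0,\qquad x_t^\top H_{t-1}^{-1}x_t=\delta .$$

Then $\|x_t\|_2^2\le X^2/d$, so $\|x_t\|_1\le X$. In the other rounds, set $x_t=0$.

An active round multiplies $\det A_t$ by $1+\delta$. By Sherman–Morrison, it increases $Q_t$ by $\delta/(1+\delta)$, whatever the label. For large $T$, we have $(1+\delta)^T>(1+TX^2/r)^d\ge\det A_T$, so some round is inactive. The number $n$ of active rounds therefore satisfies

$$(1+\delta)^n=\det A_T\ge\big(X^2/(rd\delta)\big)^{d-1}.$$

Hence $Q_T=n\delta/(1+\delta)\ge(d-1)\ln T-O(\ln\ln T)$ for every label sequence.

The comparator $w=D\sqrt{r/Q_T}\,H_T^{-1}s_T$ has $w^\top A_Tw=D^2$. Since $x_t^\top H_T^{-1}x_t\le\delta$, it also has $|w^\top x_t|\le D\sqrt{r\delta}\le1$ for large $T$. Its loss is thus $T-w^\top s_T=T-D\sqrt{rQ_T}\le T-F_T+o(1)$. ∎

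**Remark:** The tuned form of (1) can be improved asymptotically by the factor $\sqrt{(d-1)/d}$ and no more. The lower bound $F_T-o(1)$ also applies to every smaller budget.

### 4.2 Deterministic Learners

**Theorem 2.** *Let $k<d$. For every deterministic $k$-probe learner and every $T$, there is a sequence with $\|x_t\|_1=X$ on which*

$$R_T\ge\min\Big\{T,\ \frac{DXT}{\sqrt{d+TX^2/r}}\Big\}=(1-o(1))D\sqrt{rT}.$$

*Proof.* At round $t$, run the learner's rule on the zero vector. It leaves some coordinate $j$ unread and outputs some score $p$. Choose $y_t$ with $y_tp\le0$, and let $x_t=y_tX\mathbf e_j$. The rule also outputs $p$ on $x_t$, so it loses at least $1$.

Let $w=c\mathbf 1$ with $c=D/\sqrt{d+TX^2/r}$. Then $w^\top A_Tw=D^2$, and $w$ loses $[1-cX]_+$ in each round. ∎

**Remark:** This covers every deterministic truncation scheme that fixes its weights before seeing $x_t$ and keeps at least one zero in each round.

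### 4.3 Randomized Learners

We now prove the main result. The upper bound uses only sparse linear classifiers, while the lower bound holds for all $k$-probe rules.

**Theorem 3.** *Let $q=1$ and $\kappa=k/(DX\sqrt d)$.*

*(a) For every $T$ and $\varepsilon\in(0,1)$,*

$$V_T^{\rm sp}(k)\le D\sqrt{rT}\,\Psi\big((1-\varepsilon)\kappa\big)+D\sqrt{rL_T}+\frac{(r+X^2)D^2}{2\varepsilon}.$$

*If $\kappa>1$, then $V_T^{\rm sp}(k)$ and $V_T^{\rm pr}(k)$ are both $(1+o(1))F_T$.*

*(b) If $(k/d)^{1/4}\le\beta\le1/4$ and $T\ge r\max\{D^2,\ 9d/(\beta^2X^2\kappa^{2/3})\}$, then*

$$V_T^{\rm pr}(k)\ge D\sqrt{rT}\,\Psi\big((1+17\beta)\kappa\big).$$

*Proof of (a).* Let $\tau=(1-\varepsilon)/X$ and $G=k\tau/\sqrt d$. For $\|u\|_2\le G$, the numbers $\pi_j=\min\{1,|u_j|/\tau\}$ sum to at most $k$.

Place half-open intervals of lengths $\pi_1,\dots,\pi_d$ end to end in $[0,k)$. Draw $U$ uniformly from $[0,1)$, and select the intervals that contain one of $U,U+1,\dots,U+k-1$. At most $k$ indices are selected, and $j$ is selected with probability $\pi_j$.

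Set $v_j=u_j/\pi_j$ for selected $j$, and $v_j=0$ otherwise. Then $\mathbb Ev=u$ and $\|v-u\|_\infty\le\tau$, so $|(v-u)^\top x|\le1-\varepsilon$. Lemma 3 and Corollary 1 give the inequality. If $\kappa>1$, take $\varepsilon=1-1/\kappa$, so that $G=D$, and use Corollary 1 and Theorem 1. ∎

*Proof of (b).* We verify the hypothesis of Lemma 2 with

$$G=\frac{(1+17\beta)k}{X\sqrt d},\qquad\gamma_0=\frac{\beta X}{3\sqrt d}.$$

*Step 1: the distribution.* Split the coordinates into a *mask block* of size $b=\lceil k/\beta\rceil$ and a *signal block* of size $n=d-b$. Since $k\le\beta^4d$,

$$k<b\le2\beta^3d,\qquad n\ge(1-2\beta^3)d\ge k.$$

Let $w_0$ equal $1$ on the signal block and $1/\beta$ on the mask block. Then $\|w_0\|_2^2\le(1+2\beta)d\le(1+\beta)^2d$. Put

$$a=\frac{w_0}{\|w_0\|_2},\qquad\theta=\gamma\|w_0\|_2,\qquad s=\frac{X}{1+4\beta}.$$

For $\gamma\le\gamma_0$, we have $\theta\le\beta s$.

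Draw $y$ uniformly from $\{-1,+1\}$. Draw independent noise variables $\eta_1,\dots,\eta_b$, where $\eta_l$ is uniform on $[-2^{1-l}s,\,2^{1-l}s]$, and set $\eta_{b+1}=0$. Define the *links*

$$c_0=\theta y+\eta_1,\qquad c_l=\beta(\eta_{l+1}-\eta_l)\quad(1\le l\le b).$$

The signal block of $x$ is a uniform shuffle of the list $(c_0,0,\dots,0)$. The mask block is an independent uniform shuffle of $(c_1,\dots,c_b)$.

The noise telescopes, so $w_0^\top x=\theta y$ and $ya^\top x=\gamma$. Moreover, $\|x\|_1\le\theta+s+3\beta s\le X$.

*Step 2: removing adaptivity.* Fix the random choices of a $k$-probe rule, and assume that it never reads a coordinate twice. Condition on $y$, on $\eta$, and on which list entries have been revealed so far. A new probe into a block then reveals a uniformly random unrevealed entry of that block's list, whichever position is requested.

The joint law of $(y,p)$ is therefore unchanged if we answer the $l$-th probe into a block with the $l$-th coordinate of that block. So we may assume that $p$ is a function of the *view*, which consists of the first $k$ coordinates of each block.

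*Step 3: hiding the label.* Let $\bar p$ be $p$ clipped to $[-1,1]$. Then $[1-yp]_+\ge1-y\bar p$. Given the two shuffles, the expectation of $y\bar p$ is at most the total variation distance $\Delta$ between the laws of the view under $y=+1$ and $y=-1$.

If $c_0$ is outside the view, then $\Delta=0$. Otherwise, let $N\ge1$ be the smallest index such that $c_N$ is outside the view. It exists because $b>k$.

Now change $y$ from $+1$ to $-1$, and add $2\theta$ to each of $\eta_1,\dots,\eta_N$. This changes no link except $c_N$, so it preserves the view. Shifting $\eta_l$ by $2\theta$ moves its law by at most $2^{l-1}\theta/s$ in total variation. Hence

$$\Delta\le\frac\theta s\sum_{l=1}^N2^{l-1}.$$

The link $c_0$ is in the view with probability $k/n$. Independently, $c_1,\dots,c_{l-1}$ are all in the view with probability at most $(k/b)^{l-1}\le\beta^{l-1}$. Averaging over the shuffles gives

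$$\mathbb E[y\bar p]\le\frac{k\theta}{ns}\sum_{l\ge1}(2\beta)^{l-1}\le\frac{k\gamma}{X\sqrt d}\cdot\frac{(1+\beta)(1+4\beta)}{(1-2\beta^3)(1-2\beta)} .$$

The last fraction is a power series in $\beta$ with nonnegative coefficients, so it is convex on $[0,1/4]$. It equals $1$ at $0$ and $160/31<1+17/4$ at $1/4$, so it is at most $1+17\beta$. Thus every rule has expected loss at least $1-G\gamma$, and Lemma 2 applies. ∎

**Remark:** For $k\le d/256$ and either family, every limit point of $V_T/(D\sqrt{rT})$ lies between $\Psi\big((1+17(k/d)^{1/4})\kappa\big)$ and $\Psi(\kappa)$. The gap closes as $k/d\to0$, which gives the curve in the abstract, an arc of an astroid. For example, in this limit, half of the critical budget leaves about $22.5\%$ of the worst-case regret of predicting zero.

### 4.4 Sparse Classifiers on Euclidean Instances

The rounding above relies on the assumption $\|x\|_1\le X$ of [1]. Under the more common Euclidean assumption, sparse classifiers follow the same curve on a different scale.

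**Theorem 4.** *Let $q=2$, $k<d$ and $\kappa_2=\frac1{DX}\sqrt{k/(d-k)}$. Then*

$$\lim_{T\to\infty}\frac{V_T^{\rm sp}(k)}{D\sqrt{rT}}=\Psi(\kappa_2).$$

*If $\kappa_2>1$, that is, if $k>dD^2X^2/(1+D^2X^2)$, then $V_T^{\rm sp}(k)=(1+o(1))F_T$.*

*Proof.* Let $\omega=\sqrt{(d-k)/k}$. All norms in this proof are Euclidean, and $u_S$ denotes $u$ with the entries outside $S$ set to zero.

For the upper bound, fix $u$, and let $\mathcal S$ be the compact set of $k$-sparse vectors $v$ with $\|v-u\|\le\omega\|u\|$. We claim that $u$ lies in the convex hull of $\mathcal S$. By the separation theorem, it suffices to find, for each unit vector $g$, some $v\in\mathcal S$ with $g^\top v=g^\top u$.

For a uniformly random $k$-set $S$, we have $\mathbb E\|u_{S^c}\|^2=\omega^2\|u\|^2\,\mathbb E\|g_S\|^2$. Hence some $S$ satisfies $\|u_{S^c}\|\le\omega\|u\|\|g_S\|$. If $g_S=0$, then $u_{S^c}=0$, and we take $v=u$. Otherwise, take

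$$v=u_S+\frac{g_{S^c}^\top u_{S^c}}{\|g_S\|^2}\,g_S .$$

Then $g^\top v=g^\top u$, and

$$\|v-u\|^2\le\|u_{S^c}\|^2\Big(1+\frac{\|g_{S^c}\|^2}{\|g_S\|^2}\Big)=\frac{\|u_{S^c}\|^2}{\|g_S\|^2}\le\omega^2\|u\|^2 .$$

This proves the claim, so $u$ is the mean of a random element of $\mathcal S$. By Lemma 3, sparse rules emulate radius $(1-\varepsilon)/(\omega X)$ for every $\varepsilon\in(0,1)$. Corollary 1 gives the upper bound on the limit. Together with Theorem 1, it also gives the last statement.

For the lower bound, fix $\varepsilon>0$, and let $a=\mathbf 1/\sqrt d$ and $s=X/(1+\varepsilon)$. Take $y=1$ and $x=\gamma a+s\zeta$, where $\zeta$ is uniform on the unit sphere of $a^\perp$. For small $\gamma$, we have $\|x\|\le X$.

Let $v$ be $k$-sparse, and let $t$ be the length of its component in $a^\perp$. From $(a^\top v)^2\le\frac kd\|v\|^2$, we get $a^\top v\le t/\omega$. The expected loss of $v$ is therefore at least

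$$f_\gamma(t)=\mathbb E[1-\gamma t/\omega-st\zeta_1]_+,$$

where $\zeta_1$ is the component of $\zeta$ along a fixed unit vector of $a^\perp$.

Let $t_0=(1+\varepsilon)/s$. For $t\le t_0$, Jensen's inequality gives $f_\gamma(t)\ge1-\gamma t_0/\omega$. Next,

$$f_0(t_0)=1+\mathbb E[(1+\varepsilon)\zeta_1-1]_+>1,$$

so $f_\gamma(t_0)\ge1=f_\gamma(0)$ for all small $\gamma$. Convexity then gives $f_\gamma(t)\ge1$ for $t\ge t_0$. Thus Lemma 2 applies with $G=(1+\varepsilon)^2/(\omega X)$, and we let $\varepsilon\to0$. ∎

**Remark:** This trade-off is exact in every dimension. Unlike Theorem 3, however, its lower bound has no explicit horizon, and its rounding is only shown to exist.

### 4.5 Nonlinear Rules on Euclidean Instances

The obstacle in Theorem 4 is that a linear score can leave $[-1,1]$. Clipping the score can introduce a bias where $u^\top x=0$, which (3) does not allow. We instead build a bounded score whose mean is an odd polynomial in $u^\top x$. We use the complex product from McLeish's proof of the martingale central limit theorem [22], and condition on the distinct sampled indices as in Basu [23].

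**Theorem 5.** *Let $q=2$, $\kappa=k/(DX\sqrt d)$ and $\delta=(k/d)^{1/3}\le1/4$. Then*

$$\limsup_{T\to\infty}\frac{V_T^{\rm pr}(k)}{D\sqrt{rT}}\le\Psi\big(e^{-1/2-5\delta}\kappa\big).$$

*If $\kappa\ge e^{1/2+5\delta}$, then $V_T^{\rm pr}(k)=(1+o(1))F_T$. Theorem 3(b) also remains valid for $q=2$.*

*Proof.* The last statement follows from $\|x\|_2\le\|x\|_1$. For the others, Corollary 1 and Theorem 1 show that it suffices to emulate radius $e^{-1/2-5\delta}k/(X\sqrt d)$. By rescaling $x$ and $u$, assume $X=1$. Set

$$n=k-\lfloor\delta k\rfloor,\qquad M=e^{1/2+3\delta},\qquad U=n/M,\qquad G=U/\sqrt d .$$

Since $1-\delta\ge e^{-2\delta}$, the radius $G$ is large enough. Fix $u$ with $\|u\|_2\le G$, so that $\|u\|_1\le U$.

*Step 1: the rule.* The set $B=\{j:|u_j|>\delta U/n\}$ has at most $n^2/(d\delta^2)\le\delta k$ elements. Read these coordinates and compute $c=U^{-1}\sum_{j\in B}u_jx_j$. Note that $c^2\le1/d$.

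Give each $j\notin B$ the probability $\pi_j=|u_j|/U\le\delta/n$. Give the remaining probability to a blank index $0$, with $u_0=x_0=0$. Draw $j_1,j_2,\dots$ independently from $\pi$, and define

$$\xi_j=\operatorname{sign}(u_j)x_j+c,\qquad Z=\prod_{l=1}^n(1+\mathrm i\,\xi_{j_l}).$$

Call a draw a *repeat* if it is a nonblank index that was drawn before, and *fresh* otherwise. Let $\mathcal F$ be the ordered list of the first $n$ fresh draws. This list exists almost surely, since each draw before its completion is a repeat with probability at most $\delta$. The rule outputs

$$p=M^{-1}\operatorname{Im}\mathbb E[Z\mid\mathcal F].$$

Each of $j_1,\dots,j_n$ occurs in $\mathcal F$. Hence $p$ depends on $x$ only through the coordinates in $B$ and $\mathcal F$, of which there are at most $k$.

*Step 2: the score is bounded.* Let $\lambda_j=e^{(1+\delta)x_j^2/2}$. Since $e^{5/8}<2$, convexity gives $1\le\lambda_j\le1+x_j^2$. We also have

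$$|1+\mathrm i\xi_j|\le e^{\xi_j^2/2},\qquad\xi_j^2\le(1+\delta)x_j^2+\frac{1+1/\delta}{d},\qquad\frac nd\le\delta^3.$$

Together, these give $|Z|\le e^{\delta^2}\prod_{l\le n}\lambda_{j_l}$. Extend this product over all draws up to the $n$-th fresh one, which can only increase it. The fresh draws contribute at most $e^{(1+\delta)/2}$, because $\|x\|_2\le1$.

For $l<n$, let $S_l$ be the set of nonblank indices among the first $l$ fresh draws. The repeats between fresh draws $l$ and $l+1$ form a possibly empty word over $S_l$. Given $\mathcal F$, these words are independent, and the probability of a word is proportional to the product of $\pi_j$ over its letters.

Summing a geometric series, the expected product of $\lambda_j$ over the $l$-th word is

$$\frac{1-\sum_{j\in S_l}\pi_j}{1-\sum_{j\in S_l}\pi_j\lambda_j}\le1+\frac{\delta}{n(1-\delta)}.$$

Here we used $\sum_{j\in S_l}\pi_j\le(n-1)\delta/n$ and $\sum_{j\in S_l}\pi_j(\lambda_j-1)\le\delta/n$. Consequently,

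$$\mathbb E\big[|Z|\,\big|\,\mathcal F\big]\le\exp\Big(\delta^2+\frac{1+\delta}2+\frac\delta{1-\delta}\Big)\le M,$$

and $|p|\le1$.

*Step 3: the mean.* Since $\mathbb E\xi_{j_1}=u^\top x/U$, independence gives $\mathbb Ep=P(u^\top x)$, where

$$P(m)=M^{-1}\operatorname{Im}(1+\mathrm im/U)^n .$$

This polynomial is odd, and $P'(0)=n/(MU)=1$. Thus $|P(m)-m|\le Cm^2$ on $[-G,G]$ for some $C>0$ independent of $u$ and $x$. Because $|p|\le1$, we have $\mathbb E[1-yp]_+=1-P(yu^\top x)$, which proves (3). ∎

## 5 Comparison of the Thresholds

Table 1 collects the budgets at which the minimax regret falls from $\Theta(\sqrt T)$ to $(1+o(1))F_T$. We write $K=DX\sqrt d$. In the entries involving $K$, we first let $T\to\infty$, and $o(1)$ then refers to $K\to\infty$ with $K/d\to0$. The other entries hold for all $d\ge2$.

**Table 1.** Critical number of features per prediction.

| Learner | $\ell_1$-bounded instances | $\ell_2$-bounded instances |
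|---|---|---|
| Deterministic, either family | $d$ | $d$ |
| Randomized $k$-sparse | $(1+o(1))K$ | $dD^2X^2/(1+D^2X^2)$ |
| Randomized $k$-probe | $(1+o(1))K$ | between $(1-o(1))K$ and $(\sqrt e+o(1))K$ |

We make three observations for fixed $DX$ and large $d$. First, in the setting of [1], randomization reduces the required budget from $d$ to order $\sqrt d$. Second, in that setting, neither adaptive reading nor nonlinear scoring improves even the leading constant. Third, the $\ell_1$ assumption is essential for linear classifiers. With only an $\ell_2$ bound, they need a constant fraction of the features, while nonlinear rules still need only order $\sqrt d$.

## 6 Conclusions and Future Work

We determined how far the second-order guarantee of [1] can be strengthened. Its leading regret term improves only by the factor $\sqrt{(d-1)/d}$. The same regret is attainable with any budget above $DX\sqrt d$, and for $k/d\to0$ we found the exact cost of every smaller budget.

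These results concern expected hinge regret, a budget enforced in every round, and the comparators of (1), whose squared margins sum to at most $rD^2$. Our learners store dense matrices, so they save features at prediction time but do not save training memory. It remains open to close the factor $\sqrt e$ in Table 1, to find the regret exactly at the thresholds, and to determine the $\ell_1$ trade-off when $k$ is proportional to $d$.
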